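\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[a4paper]{geometry}
\usepackage[bookmarksnumbered]{hyperref}

\newenvironment{keywords}{\medskip\textbf{Keywords:}}{}
\newenvironment{AMS}{\medskip\textbf{AMS subject classifications (2020).}}{}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\fl}{f{}l}
\DeclareMathOperator{\ufp}{ufp}
\newcommand*{\abs}[1]{\lvert#1\rvert}
\newcommand*{\uu}{\bm u}
\newcommand*{\F}{\mathbb F}
\newcommand*{\Z}{\mathbb Z}
\newcommand*{\OO}{\mathcal O}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\ke}{\kappa_{\mathrm e}}

\title{The sharp error bound and the optimal evaluation orders for quaternion multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
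Hamilton's formula for the product of two quaternions can be bracketed in
\(50625\) ways, each with \(16\) multiplications and \(12\) additions.
We determine which of them have the smallest worst-case normwise relative error
in binary arithmetic with rounding to nearest, barring underflow, overflow, and
fused operations.
For the three orders that come from writing a quaternion as a pair of complex
numbers, the error is at most \(4\uu\) whenever the unit round-off satisfies
\(\uu\leq2^{-8}\).
This improves the known bound \(\sqrt{33}\,\uu+\uu^2\) and is the quaternion
counterpart of the \(\sqrt5\,\uu\) bound for complex multiplication.
As \(\uu\to0\), no order has a constant smaller than \(4\), even with ties to even.
If the bound must hold for every tie-breaking rule, all other orders have a
constant larger than \(4.06\).
With ties to even, the usual left-to-right order has a constant larger than \(4.2\).
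We also obtain the sharp first-order constants \(n+3\) for recursively
accumulated dot products and, with arbitrary tie-breaking, \(8\) for division,
as well as improved bounds for quaternion LU factorization.
\medskip

\begin{keywords}
Rounding error analysis, quaternion arithmetic, evaluation order, sharp error bounds
\end{keywords}

\begin{AMS}
65G50
\end{AMS}
\end{abstract}

\section{Introduction}
\label{sec:introduction}
The error bound of a matrix algorithm is assembled from bounds for its basic
operations.
Carson, Ma, and Shao~\cite{CMS2026} recently made this dependence explicit in a
modular analysis of triangular solves and LU factorization, into which they
insert constants for real, complex, and quaternion arithmetic.
In terms of their notation
\[
\gamma_n=(1-\uu)^{-n}-1,
\]
the quaternion constants are \(2\gamma_4\) for multiplication, \(\gamma_{13}\)
for division, and \(2\gamma_{n+3}\) for dot products.
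They also show that equivalent organizations of LU factorization collect their
errors in different ways.
For quaternions, such a choice already exists inside one scalar multiplication.
Each of the four components of a product is a sum of four terms, which can be
added in \(15\) ways.
There are thus \(15^4=50625\) programs with the same operation count.
Which of them is the most accurate, and how large is its error?

For complex numbers there is no order to choose, and the error is well understood.
The classical bound is about \(2\sqrt2\,\uu\)~\cite[Lemma~3.5]{Higham2002}.
Brent, Percival, and Zimmermann~\cite{BPZ2007} reduced it to the asymptotically
sharp \(\sqrt5\,\uu\), and Jeannerod, Kornerup, Louvet, and
Muller~\cite{JKLM2017} obtained the sharp \(2\uu\) with a fused multiply-add.
For the direct quaternion formula, the best bound that we know is
\(\sqrt{33}\,\uu+\uu^2\approx5.74\uu\), due to Jolde\c{s} and
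Muller~\cite{JM2020}, who also give a more accurate but more expensive algorithm.
Zhang and Zhang~\cite{ZZ2026} study how errors propagate through products of many
quaternions, and use the standard bound of about \(8\uu\) for each multiplication.
We are not aware of a sharp constant for any evaluation order of a single
product, or of a comparison between the orders.

We show that the best constant is \(4\).
It belongs to the order that adds the first two and the last two terms of each
component separately, and to two symmetric variants of it.
For these orders, the bound \(4\uu\) holds without higher-order terms in binary
round-to-nearest arithmetic with \(\uu\leq2^{-8}\), barring underflow and overflow.
No other order admits the first-order constant \(4\) for all tie-breaking rules.
Under ties to even, \(4\) is still the minimum, and we exclude all but \(78\) of
the other orders from attaining it.

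The upper bound rests on an inequality for sums of four real numbers, in which
the squared error is bounded by a quadratic form.
As in~\cite{BPZ2007}, we use the fact that certain additions are exact.
The form is chosen so that its sum over the four components is exactly
\(16\abs{xy}^2\).
For the lower bounds, we construct inputs for which the rounding errors in each
component reinforce one another.
The comparison of the orders then becomes a question about the transversals of
the quaternion multiplication table.

Section~\ref{sec:model} fixes the arithmetic and the evaluation orders.
Section~\ref{sec:analysis} contains the results, and
Section~\ref{sec:conclusions} lists what remains open.
The longer proofs are given in the appendices.

\section{Basic Rounding Model}
\label{sec:model}
Let \(\F\) be the set of binary floating-point numbers of precision \(t\geq8\),
so that \(\uu=2^{-t}\leq2^{-8}\).
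This includes the precisions of bfloat16 and of IEEE half, single, and double
arithmetic.
The exponent range is unbounded, i.e., underflow and overflow are excluded.
Every real operation is rounded separately to a nearest element of \(\F\).
Unless a rule is specified, ties may be broken arbitrarily in each operation.

Following~\cite{ROO2008}, let
\(\ufp(\alpha)=2^{\lfloor\log_2\abs\alpha\rfloor}\) and \(\ufp(0)=0\).
We use the standard bounds
\begin{equation}
\label{eq:round}
\abs{\fl(\alpha)-\alpha}
\leq\min\bigl\{\uu\ufp(\alpha),\ \abs\alpha-\ufp(\alpha)\bigr\}
\leq\frac{\uu}{1+\uu}\abs\alpha;
\end{equation}
see~\cite{JR2018}.
For every power of two \(f\), the grid also has the following properties.
\begin{enumerate}
\item[(G1)] If \(\abs\alpha\leq f\), then \(\abs{\fl(\alpha)}\leq f\).
If \(\abs\alpha\geq f\), then \(\abs{\fl(\alpha)}\geq f\) and
\(\fl(\alpha)\in2\uu f\Z\).
\item[(G2)] If \(\alpha\in2\uu f\Z\), then \(\fl(\alpha)\in2\uu f\Z\).
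If in addition \(\abs\alpha\leq2f\), then \(\alpha\in\F\).
\end{enumerate}

Write \(e_0=1\), \(e_1\), \(e_2\), \(e_3\) for the quaternion units, with
\(e_1e_2=e_3\).
Then \(e_ie_j=\pm e_{i\oplus j}\), where \(\oplus\) is the bitwise exclusive or
on \(V=\{0,1,2,3\}\).
Let \(x=\sum x_ie_i\) and \(y=\sum y_je_j\) have coordinates in \(\F\).
Define the \emph{terms} \(p_{ij}=\pm x_iy_j\) by
\(x_iy_je_ie_j=p_{ij}e_{i\oplus j}\).
The components of \(z=xy\) are \(z_k=\sum_{i\oplus j=k}p_{ij}\), that is,
\begin{equation}
\label{eq:hamilton}
\begin{aligned}
z_0&=(x_0y_0-x_1y_1)+(-x_2y_2-x_3y_3),&
z_1&=(x_0y_1+x_1y_0)+(x_2y_3-x_3y_2),\\
z_2&=(x_0y_2-x_1y_3)+(x_2y_0+x_3y_1),&
z_3&=(x_0y_3+x_1y_2)+(-x_2y_1+x_3y_0).
\end{aligned}
\end{equation}

An \emph{evaluation order} \(\OO\) specifies how the four rounded terms of each
component are added.
There are twelve \emph{chains}, which add one term at a time, and three
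\emph{balanced} sums, which add two pair sums.
A balanced sum has \emph{direction} \(c\in\{1,2,3\}\) if it pairs \(p_{ij}\) with
\(p_{i\oplus c,j\oplus c}\).
We call \(\OO\) a \emph{Cayley--Dickson order} if all four sums are balanced with
the same direction \(c\).
This amounts to treating quaternions as pairs of complex numbers with imaginary
unit \(e_c\).
The brackets in~\eqref{eq:hamilton} show the case \(c=1\).
The \emph{left-to-right order} uses the chain \(i=0,1,2,3\) in every component.

With \(\hat z\) denoting the computed product, the \emph{error constant} of
\(\OO\) is
\[
\kappa(\OO)=\limsup_{\uu\to0}\ \sup\frac{\abs{\hat z-xy}}{\uu\abs{xy}},
\]
where the supremum is over all nonzero inputs and all ways of breaking ties.
We write \(\ke(\OO)\) for the same quantity with ties to even.
Clearly \(\ke(\OO)\leq\kappa(\OO)\).

\section{Sharp Error Analysis of Quaternion Arithmetic}
\label{sec:analysis}
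We first analyze a single component, and then obtain the bound for the product.
After comparing the evaluation orders, we apply the results to other kernels.

\subsection{Error analysis for sums of four terms}
\label{subsec:four}
For real numbers \(p\) and \(q\), set
\begin{equation}
\label{eq:pair}
s=p+q,\qquad \tau=\fl(p)+\fl(q),\qquad \hat s=\fl(\tau),\qquad
\eps=\frac{\abs{\hat s-s}}{\uu},\qquad K=5(p^2+q^2)+6s^2.
\end{equation}
We call the pair \((p,q)\) \emph{critical} if \(pq>0\) and \(\ufp(p)=\ufp(q)\).

\begin{lemma}
\label{lem:pair}
If \((p,q)\) is not critical, then \(K\geq\frac52(1+\uu)^2\eps^2\).
If it is critical and \(a=\ufp(p)\), then
\[
\eps\leq4a,\qquad \abs s\geq2a,\qquad 2a\leq\abs\tau\leq4a,\qquad
K\geq\tfrac{17}2s^2\geq34a^2.
\]
In both cases, \(K\geq2\eps^2\).
\end{lemma}
\begin{proof}
See Appendix~\ref{app:pair}.
\end{proof}

A critical pair can violate the first estimate.
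The next lemma shows that the rest of the sum makes up for this.

\begin{lemma}
\label{lem:four}
Let \((p,q)\) and \((p',q')\) be pairs of real numbers, and use primes for the
quantities~\eqref{eq:pair} of the second pair.
Then \(z=s+s'\) and \(\hat z=\fl(\hat s+\hat s')\) satisfy
\begin{equation}
\label{eq:four}
(\hat z-z)^2\leq
\uu^2\bigl(5(p^2+q^2+p'^2+q'^2)+6(s^2+s'^2)+5z^2\bigr).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:four}.
\end{proof}

\subsection{Error bound for the Cayley--Dickson orders}
\label{subsec:upper}

\begin{theorem}
\label{thm:upper}
In the arithmetic of Section~\ref{sec:model}, a product computed in a
Cayley--Dickson order satisfies
\[
\abs{\hat z-xy}\leq4\uu\abs x\abs y.
\]
\end{theorem}
\begin{proof}
Let \(c\) be the direction, \(x'=x_0+x_ce_c\), and \(x''=x-x'\).
The two exact pair sums in component \(k\) are the \(k\)th components of \(x'y\)
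and \(x''y\).
Summing~\eqref{eq:four} over \(k\) and using the multiplicativity of the norm gives
\[
\frac{\abs{\hat z-xy}^2}{\uu^2}
\leq5\sum_{i,j}x_i^2y_j^2+6\bigl(\abs{x'y}^2+\abs{x''y}^2\bigr)+5\abs{xy}^2
=16\abs x^2\abs y^2.
\qedhere
\]
\end{proof}

\begin{remark}
The model \(\fl(\alpha)=\alpha(1+\delta)\), \(\abs\delta\leq\uu\), does not
imply Theorem~\ref{thm:upper}.
For \(x=2+e_1+2e_2+e_3\) and \(y=1+e_1+e_2+e_3\), it allows first-order errors
\((12,14,14,12)\uu\) in~\eqref{eq:hamilton}, which give the relative error
\(\sqrt{17}\,\uu\).
\end{remark}

\subsection{Optimal evaluation orders}
\label{subsec:orders}

\begin{theorem}
\label{thm:orders}
Let \(\OO\) be an evaluation order.
\begin{enumerate}
\item If \(\OO\) is a Cayley--Dickson order, then \(\kappa(\OO)=\ke(\OO)=4\).
\item If at least one component is summed by a chain, then
\(\ke(\OO)\geq\sqrt{33/2}>4.06\).
For the left-to-right order, \(\ke(\OO)\geq\sqrt{17.7}>4.2\).
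\item If \(\OO\) is one of the remaining \(78\) orders, then
\(\ke(\OO)\geq4\) and \(\kappa(\OO)\geq\sqrt{18}\).
\end{enumerate}
In particular, both \(\kappa\) and \(\ke\) have minimum \(4\), and the minimizers
of \(\kappa\) are exactly the three Cayley--Dickson orders.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:orders}.
\end{proof}

The examples attaining \(4\) lie near \(x=y=1+e_1+e_2+e_3\), where every term has
modulus \(1\) and every component has modulus \(2\).
Each component can then receive an error \(4\uu\) from the multiplications,
\(2\uu\) from one pair sum, and \(2\uu\) from the final addition.

\begin{remark}
\label{rem:others}
Simple upper bounds are available for the other orders.
Let \(\abs x=\abs y=1\), and let \(M_k\leq1\) be the sum of the moduli of the
terms in component \(k\).
Each partial sum has modulus at most \((M_k+\abs{z_k})/2\).
To first order, the error in this component is therefore at most
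\(2(M_k+\abs{z_k})\uu\), so \(\kappa(\OO)\leq6\) for every \(\OO\).
Some orders have \(\ke(\OO)\geq5\), by~\eqref{eq:LE} below.
For the left-to-right order, the partial sums are the components of
\((x_0+x_1e_1)y\), \((x_0+x_1e_1+x_2e_2)y\), and \(xy\).
Hence
\[
\kappa(\OO)\leq\max_{\abs x=1}\Bigl(\sum_i\abs{x_i}+\sqrt{x_0^2+x_1^2}
+\sqrt{x_0^2+x_1^2+x_2^2}+1\Bigr)<4.75,
\]
where the last step follows from three applications of the Cauchy--Schwarz
inequality.
\end{remark}

\subsection{Error bounds for dot products, division, and LU factorization}
\label{subsec:kernels}
In this subsection, all quaternion products are computed in a Cayley--Dickson order.
We evaluate \(xy^{-1}\) by dividing each component of \(x\bar y\) by
\((y_0^2+y_1^2)+(y_2^2+y_3^2)\).

\begin{theorem}
\label{thm:kernels}
The following statements hold in the arithmetic of Section~\ref{sec:model}.
\begin{enumerate}
\item If the products \(x^{(1)}y^{(1)},\dotsc,x^{(n)}y^{(n)}\) are added in any
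order, the error is at most \(\gamma_{n+3}\sum_l\abs{x^{(l)}}\abs{y^{(l)}}\).
For recursive accumulation with ties to even and each fixed \(n\), the worst-case
error relative to this sum is \((n+3+o(1))\uu\) as \(\uu\to0\).
\item The relative error of division is at most \(\gamma_8\).
As \(\uu\to0\), its worst case is \((8+o(1))\uu\) with ties rounded toward
\(+\infty\), and at least \((7.5-o(1))\uu\) with ties to even.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:kernels}.
\end{proof}

The upper bounds in Theorem~\ref{thm:kernels} follow routinely from
Theorem~\ref{thm:upper}.
The point of the theorem is that this composition loses nothing to first order,
provided that ties are unrestricted in the case of division.

We now insert these constants into the modular analysis of~\cite{CMS2026}.
Suppose that an update \(C-AB\) with inner dimension \(m\) has entrywise error at
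most \(\eps_{\mathtt{gemm}}(m)\abs A\abs B+\uu\abs C\), with
\(\eps_{\mathtt{gemm}}\) nondecreasing, and that division has relative error at
most \(\eps_{\mathtt{div}}<1\).
Put \(\nu=\eps_{\mathtt{div}}/(1-\eps_{\mathtt{div}})\).
By~\cite[Corollary~1 and Section~3.3.3]{CMS2026}, a non-block LU factorization of
order \(n\geq2\) that runs to completion satisfies
\(\abs{A-\hat L\hat U}\leq\eps_{\mathtt{getf2}}(n)\abs{\hat L}\abs{\hat U}\), where
\begin{equation}
\label{eq:cms}
1+\eps_{\mathtt{getf2}}(n)=
\frac{1+\max\{\eps_{\mathtt{gemm}}(1),\nu\}}{(1-\uu)^{n-1}}
\qquad\text{or}\qquad
\frac{1+\max\{\eps_{\mathtt{gemm}}(n-1),\nu\}}{1-\uu}
\end{equation}
for their right-looking and left-looking algorithms, respectively.

\begin{corollary}
\label{cor:lu}
If each update first forms \(AB\) and then subtracts it from \(C\), the two
factorizations satisfy the bounds in the last column of Table~\ref{tab:bounds}.
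\end{corollary}
\begin{proof}
By Theorem~\ref{thm:kernels}, we may take
\(\eps_{\mathtt{gemm}}(m)=\gamma_{m+4}\) and \(\eps_{\mathtt{div}}=\gamma_8\).
Substitute these into~\eqref{eq:cms} and use
\(\gamma_i+\gamma_j\leq\gamma_{i+j}\).
\end{proof}

\begin{table}[!tb]
\centering
\renewcommand{\arraystretch}{1.35}
\caption{Error bounds for quaternion arithmetic.
The last column requires a Cayley--Dickson order and \(\uu\leq2^{-8}\).
No sharpness is claimed for the two LU bounds.}
\label{tab:bounds}
\medskip
\begin{tabular}{c|c|c}
\hline
Operation & Bound in~\cite{CMS2026} & New bound\\
\hline
multiplication & \(2\gamma_4\) & \(4\uu\)\\
division & \(\gamma_{13}\) & \(\gamma_8\)\\
dot product & \(2\gamma_{n+3}\) & \(\gamma_{n+3}\)\\
right-looking LU & \(\gamma_{n+12}/(1-\gamma_{13})\) & \(\gamma_{n+7}/(1-\gamma_8)\)\\
left-looking LU & \(\max\{2\gamma_{n+4},\gamma_{14}/(1-\gamma_{13})\}\)
& \(\max\{\gamma_{n+4},\gamma_9/(1-\gamma_8)\}\)\\
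\hline
\end{tabular}
\end{table}

\section{Concluding Remarks}
\label{sec:conclusions}
In the arithmetic considered here, the brackets in~\eqref{eq:hamilton} give the
error bound \(4\uu\), and no other bracketing has a smaller first-order constant.
They cost no extra operations, and their worst case is strictly better than that
of left-to-right evaluation.

Several constants are not determined by our analysis.
The constant of the left-to-right order lies between \(4.2\) and \(4.75\), and
the largest constant over all orders lies between \(5\) and \(6\).
With ties to even, the constant for division lies between \(7.5\) and \(8\), and
we have not decided whether any of the \(78\) orders in
Theorem~\ref{thm:orders}(3) also attains \(4\).
We have not treated fused multiply-add operations or precisions below eight bits.

\appendix
\section{Proofs for Section~\ref{subsec:four}}

\subsection{Proof for a pair of terms}
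\label{app:pair}
\begin{proof}[Proof of Lemma~\ref{lem:pair}]
From \(p^2+q^2\geq s^2/2\) and \(5q^2+6(p+q)^2\geq\frac{30}{11}p^2\), we always have
\begin{equation}
\label{eq:K}
K\geq\tfrac{17}2s^2,\qquad K\geq\tfrac{85}{11}p^2.
\end{equation}
For a critical pair, \(\fl(p)\) and \(\fl(q)\) have the same sign and moduli in
\([a,2a]\).
Thus \(2a\leq\abs\tau\leq4a\), and the three roundings contribute at most
\(a\uu\), \(a\uu\), and \(2a\uu\).
Together with~\eqref{eq:K}, this proves the assertions for critical pairs.

Now let the pair be noncritical.
If \(\tau\in\F\), then \((1+\uu)\eps\leq\abs p+\abs q\) by~\eqref{eq:round}, and
the claim follows.
Otherwise, assume \(\abs p\geq\abs q>0\), and scale by a power of two so that
\(1<\abs\tau<2\).
With \(a=\ufp(p)\) and \(b=\ufp(q)\), we have \(\eps\leq a+b+1\).
Since \(\tau\in2\uu b\Z\) and \(\tau\notin\F\), (G2) gives \(b\leq1/2\).
Hence \(\abs{\fl(q)}\leq1\), \(\abs{\fl(p)}<3\), and \(a\leq2\).
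As \(\frac52(1+\uu)^2<2.52\), it suffices to prove \(K\geq2.52\eps^2\).

If \(a=2\), then~\eqref{eq:K} gives \(K\geq340/11>30.9>2.52\cdot3.5^2\).
If \(a\leq1\), then \(\abs s\geq\mu:=1-\frac32\uu\), where \(\mu^2>0.988\).
For \(a\leq1/2\), the condition \(\abs\tau>1\) forces \(pq>0\), and so
\(b\leq1/4\) because the pair is noncritical.
Then \(K\geq8.5\mu^2>2.52\cdot1.75^2\).

Finally, let \(a=1\).
If \(pq>0\), then \(\abs s\geq1+b\).
If \(pq<0\), then \(\abs p=\abs s+\abs q\geq\mu+b\).
In either case,
\[
K\geq\mu^2(11+10b+10b^2)\geq2.52(2+b)^2.
\qedhere
\]
\end{proof}

\subsection{Proof for four terms}
\label{app:four}
\begin{proof}[Proof of Lemma~\ref{lem:four}]
Let \(v=\hat s+\hat s'\), \(\phi=\abs{\hat z-v}/\uu\), and
\(W=\eps+\eps'+\phi\).
We prove that
\[
W^2\leq K+K'+5z^2.
\]
If \(v\in\F\), then \(W^2\leq2\eps^2+2\eps'^2\leq K+K'\).
If neither pair is critical, then \(\phi\leq\abs v\leq\abs z+\uu(\eps+\eps')\),
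and Lemma~\ref{lem:pair} gives
\[
W\leq(1+\uu)(\eps+\eps')+\abs z
\leq\sqrt{\tfrac25}\sqrt K+\sqrt{\tfrac25}\sqrt{K'}+\sqrt{\tfrac15}\sqrt{5z^2}.
\]
The claim then follows from the Cauchy--Schwarz inequality.

We may therefore assume that \(v\notin\F\), that the first pair is critical, and
that \(\abs{p'}\geq\abs{q'}\).
If both pairs are critical, we also assume \(a':=\ufp(p')\leq\ufp(p)\).
After scaling by a signed power of two, \(p,q\in[1,2)\).
Then
\[
\eps\leq4,\qquad s\geq2,\qquad \hat s\in[2,4]\cap4\uu\Z,\qquad
K\geq\tfrac{17}2s^2\geq34.
\]
Put \(f=\ufp(v)\).
By~\eqref{eq:round},
\begin{equation}
\label{eq:z}
\phi\leq f,\qquad \abs z\geq f+\uu(\phi-\eps-\eps').
\end{equation}
If the second pair is noncritical, we will use
\begin{equation}
\label{eq:Kprime}
K'\geq\tfrac52\eps'^2+5\uu\eps'^2,\qquad
(\alpha+\eps')^2\leq\tfrac53\alpha^2+\tfrac52\eps'^2\quad(\alpha\in\mathbb R).
\end{equation}

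\medskip\noindent\emph{Case 1: \(f\geq4\).}
Suppose that the second pair is noncritical.
From~\eqref{eq:z} and \(\eps\leq f\),
\[
5z^2\geq10f\abs z-5f^2\geq5f^2-10\uu f(f+\eps')\geq4.9f^2-5\uu\eps'^2.
\]
Since \(\frac53(4+f)^2\leq34+4.9f^2\) for \(f\geq4\), the claim follows
from~\eqref{eq:Kprime}.

Suppose that the second pair is critical.
Then \(\abs v<8\), so \(f=4\).
If \(a'=1\), then \(\abs v>4\) forces \(s'\geq2\), and
\(W^2\leq144<34+34+80\leq K+K'+5z^2\).
If \(a'\leq1/2\), then \(\eps'\leq2\) and \(\abs z\geq4-6\uu\), so
\(W^2\leq100<K+5z^2\).

\medskip
In the remaining cases \(f\leq2\), so \(\hat s\in2\uu f\Z\).
Since \(v\notin\F\), (G2) shows that \(\hat s'\notin2\uu f\Z\).
By (G1) and (G2), this implies
\[
\abs{\tau'}<f,\qquad \abs{\hat s'}<f,\qquad \abs{q'}<f,
\]
and consequently \(\abs{p'}<2f\).
If \(\ufp(q')=f/2\), then \(\tau'\in\F\) by (G2), and \(\eps'\leq3f/2\).
Otherwise \(\eps'\leq f+f/4+f/2\).
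For a critical second pair, \(2a'\leq\abs{\tau'}<f\) gives \(a'\leq f/4\).
We have shown that
\begin{equation}
\label{eq:epsprime}
\eps'\leq\tfrac74f,\qquad\text{and}\qquad
\eps'\leq f\ \text{ if the second pair is critical}.
\end{equation}
In particular, \(\abs{z-v}\leq7.5\uu<0.03\).

\medskip\noindent\emph{Case 2: \(f\leq1\).}
If \(f\leq1/2\), then \(W\leq5.375\) and \(W^2<K\).
If \(f=1\), then \(K+5z^2\geq34+5\cdot0.97^2>38.7\).
For \(\eps'\leq1\), we have \(W^2\leq36\).
For \(1<\eps'\leq7/4\), the second pair is noncritical by~\eqref{eq:epsprime}, and
\[
W^2-K'\leq25+10\eps'-\tfrac32\eps'^2<38.
\]

\medskip\noindent\emph{Case 3: \(f=2\) and \(\abs{s'}>1/2\).}
Whenever \(f=2\), we have \(\abs{\hat s'}<\hat s\), so \(v>2\) and \(z>1.97\).
If \(s'>1/2\), then \(z>2.5\).
If \(s'<-1/2\), then \(s>2.47\).
In both cases \(K+5z^2\geq8.5s^2+5z^2>65\).
For a critical second pair, \(W^2\leq64\) by~\eqref{eq:epsprime}.
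For a noncritical one, \(W^2\leq(6+\eps')^2\leq60+K'\) by~\eqref{eq:Kprime}.

\medskip\noindent\emph{Case 4: \(f=2\) and \(\abs{s'}\leq1/2\).}
Here \(K+5z^2\geq34+5\cdot1.97^2>53\).
If the second pair is critical, then \(\eps'\leq4a'\leq2\abs{s'}\leq1\), and
\(W^2\leq49\).
If \(\abs{p'}\geq2\), then \(3/2\leq\abs{q'}<2\), so \(\eps'\leq3\) as shown above.
In that case \(K'\geq5(4+9/4)>31\), while \(W^2\leq81<53+31\).

It remains to treat a noncritical second pair with \(\abs{p'}<2\).
Now \(\abs{\tau'}<1\).
Either \(\abs{q'}\geq1\) and \(\tau'\in\F\), or \(\abs{q'}<1\).
The corresponding bounds on \(\eps'\) are \(1+1\) and \(1+\frac12+\frac12\), so
\(\eps'\leq2\).
By~\eqref{eq:round}, the errors in \(\fl(p)\) and \(\fl(q)\) are at most \(p-1\)
and \(q-1\), which gives \(s\geq2+\uu(\eps-2)\).
Put
\[
\theta=(4-\eps)+(2-\phi)\in[0,6].
\]
Using \(s^2\geq4s-4\), \(z^2\geq4z-4\), \eqref{eq:z}, and~\eqref{eq:Kprime}, we obtain
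\begin{align*}
K+K'+5z^2
&\geq54+\tfrac52\eps'^2+\uu\bigl(14\eps+20\phi-68+5\eps'^2-20\eps'\bigr)\\
&\geq54+\tfrac52\eps'^2+\uu(14\eps+20\phi-88)\\
&\geq54+\tfrac52\eps'^2-20\uu\theta.
\end{align*}
On the other hand, \(W^2=(6+\eps'-\theta)^2\leq(6+\eps')^2-6\theta\).
Therefore
\[
K+K'+5z^2-W^2\geq\tfrac32(2-\eps')(6-\eps')+(6-20\uu)\theta\geq0.
\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{subsec:orders}}
\label{app:orders}

\subsection{Construction of inputs with large errors}
\label{app:construction}
Perturbations of size \(\sqrt{\uu}\) are a familiar device in sharpness examples;
see, e.g., \cite{JKLM2017}.
Here eight input coordinates must control sixteen multiplications, and we arrange
this by a density argument.

\begin{lemma}
\label{lem:dense}
Let \(Q_1,\dotsc,Q_m\) be linearly independent quadratic forms on \(\mathbb R^8\),
and let \(\mathcal C\) be a nonempty open cone.
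Then the points \((Q_1(w),\dotsc,Q_m(w))\), \(w\in\mathcal C\), are dense modulo \(8\).
\end{lemma}
\begin{proof}
Every nontrivial integer combination of the forms vanishes only on a null set.
Hence there is \(w\in\mathcal C\) for which the numbers \(Q_l(w)\) are linearly
independent over \(\mathbb Q\).
By Kronecker's theorem~\cite[Theorem~444]{HW}, the positive real multiples of a
vector with this property are dense modulo \(8\).
These multiples are the values of the forms along the ray through \(w\).
\end{proof}

\begin{table}[!tb]
\centering
\renewcommand{\arraystretch}{1.2}
\caption{Attainable errors in one component.
The residues are those of the four rounded terms, in units of \(\uu\) and modulo
\(16\).
The row marked \(\dagger\) requires ties toward \(+\infty\).
The other rows hold both for this rule and for ties to even.}
\label{tab:patterns}
\medskip
\begin{tabular}{c|c|c|c|c}
\hline
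Sum & Base terms & Base values of the additions & Residues & Error \(W\)\\
\hline
chain & \(1,1,1,-1\) & \(2,3,2\) & \(0,6,6,6\) & \(10\)\\
& \(1,1,-1,1\) & \(2,1,2\) & \(0,6,0,6\) & \(8\)\\
& \(1,-1,1,1\) & \(0,1,2\) & \(0,0,0,6\) & \(6\)\\
& \(2,2,1,-1\) & \(4,5,4\) & \(0,12,12,12\) & \(18\)\\
& \(2,2,-1,1\) & \(4,3,4\) & \(0,12,6,4\) & \(16\)\\
& \(2,-2,1,1\) & \(0,1,2\) & \(0,0,0,6\) & \(8\)\\
\hline
balanced & \((1,1),(1,-1)\) & \(2,0,2\) & \(0,6,0,6\) & \(8\)\\
& \((1,1),(-1,-1)\) & \(2,-2,0\) & \(0,6,0,6\) & \(8\)\\
& \((1,-1),(1,-1)\) & \(0,0,0\) & \(0,0,0,0\) & \(4\)\\
& \((1,1),(1,1)\) & \(2,2,4\) & \(0,6,0,4\) & \(10\)\\
& \((1,1),(1,1)^\dagger\) & \(2,2,4\) & \(0,6,0,2\) & \(12\)\\
\hline
\end{tabular}
\end{table}

\begin{lemma}
\label{lem:realize}
Let the base points \(x^\circ\), \(y^\circ\) have coordinates in \(\{\pm1,\pm2\}\).
Suppose that, for each \(k\), the terms of component \(k\) of \(x^\circ y^\circ\),
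arranged according to \(\OO\), match a row of Table~\ref{tab:patterns} with error
\(W_k\), up to a common sign and commutativity.
Fix a tie-breaking rule allowed by these rows and \(\delta>0\).
Then for all sufficiently small \(\uu\) there are floating-point inputs
\(x=x^\circ+O(\sqrt{\uu})\) and \(y=y^\circ+O(\sqrt{\uu})\) such that
\[
\hat z_k-z_k\geq(W_k-\delta)\uu,\qquad k\in V.
\]
\end{lemma}
\begin{proof}
Let \(h=\sqrt{2\uu}\).
For a fixed positive vector \(w=(\xi,\eta)\in\mathbb R^4\times\mathbb R^4\), define
\[
X_i=8\Bigl\lfloor\frac{\xi_i}{8h}\Bigr\rfloor,\quad
Y_j=8\Bigl\lfloor\frac{\eta_j}{8h}\Bigr\rfloor,\quad
x_i=x_i^\circ(1+2\uu X_i),\quad y_j=y_j^\circ(1+2\uu Y_j).
\]
These coordinates lie in \(\F\) for small \(\uu\).
The implied constants below may depend on \(w\).
If \(p_{ij}^\circ\) are the terms of the base points, then
\begin{equation}
\label{eq:P}
p_{ij}=p_{ij}^\circ(1+2\uu P_{ij}),\qquad
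P_{ij}=X_i+Y_j+2\uu X_iY_j\equiv\xi_i\eta_j+O(h)\pmod 8.
\end{equation}
A computed partial sum over a set \(S\) of terms, before or after its rounding, equals
\begin{equation}
\label{eq:partial}
m_S+h\sum_Sp_{ij}^\circ(\xi_i+\eta_j)+O(\uu),\qquad m_S=\sum_Sp_{ij}^\circ.
\end{equation}
We call \(m_S\) its base value.
At \(w_0=(2,2,2,2,1,1,1,1)\), the coefficient of \(h\) is \(3m_S\).
Choose an open cone \(\mathcal C\) of positive vectors around \(w_0\) in which
this coefficient has the sign of \(m_S\) whenever \(m_S\neq0\).
For \(w\in\mathcal C\) and small \(\uu\), the partial sum then has the same
\(\ufp\) as \(m_S\) if \(m_S\neq0\), and is \(O(h)\) otherwise.

Rounding \(p_{ij}\) amounts to rounding \(P_{ij}\) to an integer.
By~\eqref{eq:P} and Lemma~\ref{lem:dense}, applied to the sixteen forms
\(\xi_i\eta_j\), we can place each \(P_{ij}\) modulo \(8\) as close as we wish to
any half-integer, on either side of it.
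We can thus choose \(w\in\mathcal C\) so that, for all small \(\uu\) and all
\(i\), \(j\),
\[
\fl(p_{ij})-p_{ij}\geq\bigl(\abs{p_{ij}^\circ}-\delta/4\bigr)\uu,
\]
and so that \(\fl(p_{ij})\) is congruent modulo \(16\uu\) to any prescribed
multiple of \(2\uu\abs{p_{ij}^\circ}\).
We prescribe the residues in Table~\ref{tab:patterns}.

Additions with base value \(0\) or \(\pm1\) are exact by (G2).
Consider an addition whose unrounded result \(\tau\) has
\(\ufp(\tau)=f\in\{2,4\}\).
If \(\tau\equiv3\uu f\pmod{4\uu f}\), it is rounded upward by \(\uu f\) under both
tie-breaking rules, whatever its sign.
The listed residues give this congruence in every such addition, except for the
second pair sum in the last two rows.
There the residue \(4\) gives an exact sum, while the residue \(2\) is rounded up
to \(4\) under ties toward \(+\infty\).
Adding the errors of the four multiplications and the three additions gives the
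last column.
\end{proof}

\subsection{Sign patterns of the multiplication table}
We regard \((i,j)\in V^2\) as a \emph{cell} in row \(i\), column \(j\), and
component \(i\oplus j\).
Let \(\omega\) be the permutation of \(V\) that fixes \(0\) and maps
\(1\mapsto3\mapsto2\mapsto1\).
It is additive with respect to \(\oplus\), and
\(\{c,\omega c,\omega^2c\}=\{1,2,3\}\) for \(c\neq0\).
The eight sets
\[
\{(i,\sigma i\oplus b):i\in V\},\qquad \sigma\in\{\omega,\omega^2\},\quad b\in V,
\]
are called \emph{transversals}.
Each meets every row, column, and component once.
Every cell lies on two transversals, which have no other cell in common.
Two cells in different rows, columns, and components lie on a common transversal.

\begin{lemma}
\label{lem:signs}
Each of the following patterns occurs for some base points with coordinates \(\pm1\).
\begin{enumerate}
\item For a given transversal \(T\), the term on \(T\) has the opposite sign to
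the other three terms in every component.
\item For given \(l\in V\) and \(\sigma\in\{\omega,\omega^2\}\), the terms of
component \(l\) are all equal.
Every other component \(k\) has two terms of each sign, and equal terms are paired
in direction \(\sigma(k\oplus l)\).
\end{enumerate}
\end{lemma}
\begin{proof}
Let \(g=1+e_1+e_2+e_3\).
The arrays \((p_{ij}^\circ)\) for \((x^\circ,y^\circ)=(g,g)\), \((\bar g,g)\),
and \((g,\bar g)\) are, respectively,
\[
\begin{pmatrix}+&+&+&+\\+&-&+&-\\+&-&-&+\\+&+&-&-\end{pmatrix},\qquad
\begin{pmatrix}+&+&+&+\\-&+&-&+\\-&+&+&-\\-&-&+&+\end{pmatrix},\qquad
\begin{pmatrix}+&-&-&-\\+&+&-&+\\+&+&+&-\\+&-&+&+\end{pmatrix}.
\]
The first gives (1) for \(T=\{(i,\omega i)\}\).
The other two give (2) for \(l=0\), with \(\sigma=\omega\) and \(\sigma=\omega^2\).
Replacing \((x,y)\) by \((e_ax,ye_b)\) translates the cells by \((a,b)\), and
replacing it by \((\bar y,\bar x)\) transposes them.
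In both operations, the terms of a component are multiplied by a common sign.
All the remaining patterns arise in this way.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:orders}}
\begin{proof}
We use the following observation several times.
If any two elements of a set agree under at least one of two maps, then one of the
maps is constant.
Indeed, if two elements differ under the first map, they agree under the second.
Every other element differs from one of them under the first map, and so agrees
with both under the second.

In a component summed by a chain, call a cell \emph{early} if it holds one of the
first two terms, and \emph{third} or \emph{last} otherwise, according to its position.
Let \(L(T)\) and \(E(T)\) count the last and the early cells on a transversal \(T\).
Take the base points of Lemma~\ref{lem:signs}(1), for which
\(\abs{x^\circ y^\circ}^2=16\).
By Table~\ref{tab:patterns}, a balanced component has error \(8\).
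A chain has error \(10\), \(8\), or \(6\) when its cell on \(T\) is last, third,
or early, respectively.
Lemma~\ref{lem:realize} therefore gives
\begin{equation}
\label{eq:LE}
16\,\ke(\OO)^2\geq256+36L(T)-28E(T).
\end{equation}
If all sums are balanced, then \(\ke(\OO)\geq4\).
Together with Theorem~\ref{thm:upper}, this proves (1).

For (2), first suppose that the last cells fill one row and the third cells fill
another, as in the left-to-right order.
Take the base points for any transversal, and double the coordinates of
\(x^\circ\) belonging to the other two rows.
Then \(\abs{x^\circ y^\circ}^2=40\).
Since the transversal meets each row once, the four components have errors
\(18\), \(16\), \(8\), and \(8\) in some order.
Thus
\begin{equation}
\label{eq:rows}
\ke(\OO)^2\geq\frac{18^2+16^2+8^2+8^2}{40}=17.7.
\end{equation}
The same holds with columns in place of rows, by doubling coordinates of \(y^\circ\).

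Now let \(\OO\) be any order containing a chain.
If \(36L(T)-28E(T)\geq8\) for some \(T\), then~\eqref{eq:LE} gives
\(\ke(\OO)^2\geq33/2\).
Otherwise, every transversal through a last cell has \(L=1\) and \(E\geq2\).
It follows that at least three components are chains, and that any two last cells
share a row or a column.
By the observation, all last cells lie in one row or in one column.
The two cases are symmetric, so assume that they lie in a row \(R\).

Take a third cell.
It is not in \(R\), because its component meets \(R\) in a last cell.
The two transversals through it meet \(R\) in different cells, at least one of
which is last.
That transversal contains a last cell, a third cell, and two early cells, so all
four components are chains.
Now every transversal contains a last cell and at least two early cells.
Hence no two third cells lie on a common transversal, and the third cells fill a
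row or a column.
Every column contains a last cell, so they fill a row.
Then~\eqref{eq:rows} applies, which completes the proof of (2).

For (3), let \(c_k\) be the direction of component \(k\).
The map \(k\mapsto c_k\) is not constant.
Neither is \(k\mapsto c_k\oplus k\), since no \(c_k\) is zero.
By the observation, there are \(k\neq k'\) with
\(c_k\oplus c_{k'}\notin\{0,k\oplus k'\}\).
Thus \(c_k\oplus c_{k'}=\sigma(k\oplus k')\) for some
\(\sigma\in\{\omega,\omega^2\}\).
With \(l=k\oplus\sigma^{-1}c_k\), we have
\[
c_k=\sigma(k\oplus l),\qquad c_{k'}=\sigma(k'\oplus l),\qquad l\notin\{k,k'\}.
\]
Use Lemma~\ref{lem:signs}(2) and ties toward \(+\infty\).
Components \(l\), \(k\), and \(k'\) have errors \(12\), \(8\), and \(8\), and the
fourth has error at least \(4\).
Hence \(16\,\kappa(\OO)^2\geq144+64+64+16=288\).
\end{proof}

\section{Proofs for Section~\ref{subsec:kernels}}
\label{app:kernels}
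\begin{proof}[Proof of Theorem~\ref{thm:kernels}]
A quaternion addition has normwise relative error at most \(\uu\).
By Theorem~\ref{thm:upper}, the dot product bound holds with the constant
\((1+4\uu)(1+\uu)^{n-1}-1\leq\gamma_{n+3}\).
In a division, the computed denominator lies between \((1-\uu)^3\abs y^2\) and
\((1+\uu)^3\abs y^2\).
The relative error is therefore at most
\((1+4\uu)(1-\uu)^{-3}(1+\uu)-1\leq\gamma_8\).

\medskip\noindent\emph{Lower bound for dot products.}
Let \(g=1+e_1+e_2+e_3\).
Choose \(x^{(1)}\) and \(y^{(1)}\) by Lemma~\ref{lem:realize} with base points
\((g,g)\).
Each component of their computed product has an upward error of at least
\((8-\delta)\uu\).
By~\eqref{eq:partial}, its modulus exceeds \(2\) by a positive amount of order
\(\sqrt{\uu}\).
For \(l\geq2\), take \(x^{(l)}=2\uu(1+2\uu)g\) and \(y^{(l)}=1\), whose product is exact.
For fixed \(n\) and small \(\uu\), each subsequent addition increases every
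component by one grid spacing \(4\uu\), with an upward error \(2\uu-4\uu^2\).
The total error has norm at least \(2(2n+6-\delta-o(1))\uu\), while
\(\sum_l\abs{x^{(l)}}\abs{y^{(l)}}\to4\).
Letting \(\delta\to0\) gives the constant \(n+3\).

\medskip\noindent\emph{Lower bound for division.}
Apply the construction of Lemma~\ref{lem:realize} to the numerator \(z=x\bar y\),
with base points \(\bar g\) for both \(x\) and \(\bar y\).
Every component of \(\bar g^2=-2g\) has three terms \(-1\) and one term \(+1\).
The positive terms lie on a transversal, whose cell in component \(k\) we denote
by \((i_k,j_k)\).
The denominator \(d=\abs y^2\) is a balanced sum with base terms \((1,1),(1,1)\).
As in~\eqref{eq:P}, the roundings of its terms are controlled by the forms \(\eta_j^2\).

Define the linear forms
\[
D=\tfrac12\sum_j\eta_j,\qquad G_k=\tfrac12\sum_i\xi_i-\xi_{i_k}-\eta_{j_k}.
\]
Since \(G_k(w_0)=1\), we may shrink \(\mathcal C\) so that every \(G_k\) is
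positive on it.
By~\eqref{eq:partial} and its analogue for the denominator,
\[
\hat z_k=-2(1+2\uu A_k),\qquad \hat d=4(1+2\uu B),
\]
with integers \(A_k=(G_k+D)/h+O(1)\) and \(B=D/h+O(1)\).
It follows that \(\hat z_k/\hat d=-\frac12(1+2\uu R_k)\), where
\[
R_k=\frac{A_k-B}{1+2\uu B}=A_k-B-DG_k+O(h)>0.
\]
Rounding this quotient amounts to rounding \(R_k\) to an integer, and is therefore
controlled by \(DG_k\) modulo \(1\).

The \(24\) forms \(\xi_i\eta_j\), \(\eta_j^2\), and \(DG_k\) are linearly independent.
Indeed, modulo the first twenty, \(-2DG_k\) equals
\(\eta_{j_k}\sum_{j\neq j_k}\eta_j\), and \(j_k\) runs through \(V\).
A vanishing combination of these four forms has coefficients whose pairwise sums
are all zero, so it is trivial.

By Lemma~\ref{lem:dense}, we can therefore prescribe all the following errors at
once, up to arbitrarily small multiples of \(\uu\).
Each numerator component, which is near \(-2\), receives an upward error \(8\uu\).
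The denominator, which is near \(4\), receives an upward error \(12\uu\) under
ties toward \(+\infty\), or \(10\uu\) under ties to even.
Each \(R_k\) is rounded down by nearly \(1/2\).
All three effects decrease the modulus of each component of the quotient.
The total relative decrease tends to \((4+3+1)\uu\) under the first rule and to
\((4+2.5+1)\uu\) under the second.
\end{proof}

\end{document}
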